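\documentclass[reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm,enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\bt}{\bm\theta}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\rme}{\mathrm{e}}
\newcommand{\rmi}{\mathrm{i}}
\newcommand{\cov}{\operatorname{cov}}
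\newcommand{\hM}{\textup{\textsf{(M)}}}
\newcommand{\hD}{\textup{\textsf{(D)}}}
\newcommand{\hN}{\textup{\textsf{(N)}}}

\begin{document}

\title[Prediction without a spectral lower bound]
{Prediction of weakly locally stationary processes without a spectral lower bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The prediction coefficients of a weakly locally stationary process of
smoothness $\beta$ can be estimated at rate $T^{-\beta/(2\beta+1)}$ when its
local spectral density is bounded away from zero. We remove this hypothesis.
One estimator, which uses only the past and does not know how degenerate the
process is, attains the minimax rates of estimation and of prediction at every
level of degeneracy, with no logarithmic loss. For Gaussian processes whose
covariances decay like $\ell^{-\tau}$, the usual prediction rate
$T^{-2\beta/(2\beta+1)}$ holds without any positivity assumption if and only if
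$1/\tau+1/\min(\beta,2)\leq1+1/(2\beta)$, and we find the optimal exponent
otherwise. The usual rate also holds for time varying autoregressions with
vanishing volatility and for modulated sinusoids in arbitrarily weak noise, as
soon as $\beta>1/2$.
\end{abstract}

\maketitle

\section{Introduction}

Linear prediction is routinely applied to long records whose second order
structure drifts with time. In speech, seismology or communications, such
records contain stretches where the signal fades out, or reduces to a few tones
in weak noise. The covariance matrix of consecutive observations is then nearly
singular. The prediction coefficients become hard to identify, but errors in
the poorly identified directions also matter less for forecasting. This paper
determines how these two effects balance.

We work with the notion of local stationarity due to \citet{D96}. Local
Yule--Walker estimators were analyzed by \citet{DG98}, and \citet{MPR05}
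obtained minimax rates for time varying autoregressive (TVAR) processes of
H\"older smoothness $\beta\leq2$. The closest work to ours is \citet{RS18},
hereafter [RS]. Its main result (Theorem~3.4 and Corollary~3.6) states that an
extrapolated Yule--Walker estimator converges at rate $T^{-\beta/(2\beta+1)}$,
for every $\beta>0$, over a general class of weakly locally stationary
processes. The excess prediction risk is then of order
$T^{-2\beta/(2\beta+1)}$. This result requires the local spectral density to
satisfy $f\geq f_->0$, and its constants depend on $f_-$ in an unspecified way.
The same requirement is made in later work on diverging orders: see
Assumption~3 of \citet{KPF19}, and Assumption~2.1 and Proposition~2.9 of
\citet{DZ23}. The adaptive bandwidth selectors of \citet{DR19} control the
absolute error on local moments, and do not address the inversion of a nearly
singular matrix. We know of no minimax result for this problem without a
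positivity assumption.

Our contribution has three parts. First, we construct an estimator whose risk
is bounded in terms of the unknown local prediction error variance, which may
be arbitrarily small or zero (Theorem~\ref{thm:upper}). This bound contains the
rate of [RS, Corollary~3.6]. It also allows long memory and needs only finitely
many moments. Second, we prove matching lower bounds at every level of
degeneracy (Theorem~\ref{thm:lower}). Under the hypotheses of [RS], the minimax
excess risk turns out to be of order
\[
\min\left\{T^{-\beta/(2\beta+1)},\ f_-^{-1}\,T^{-2\beta/(2\beta+1)}\right\},
\]
so that dropping positivity from these hypotheses halves the exponent. Third,
we show that this loss disappears for short memory linear processes. If the
covariances decay like $\ell^{-\tau}$, then the rate $T^{-2\beta/(2\beta+1)}$
holds with no positivity assumption whenever
\begin{equation}\label{eq:free}
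\frac1\tau+\frac1{\min(\beta,2)}\leq1+\frac1{2\beta}\;,
\end{equation}
for instance when $\beta\geq1$ and $\tau\geq2$. This condition is necessary,
already for Gaussian processes (Theorem~\ref{thm:phase}). The estimator of [RS]
does not reach this rate (Remark~\ref{rem:fixed}).

The estimator shortens its window as the series is found to be more
predictable. It borrows Romberg extrapolation from [RS]. Its nested constraints
are in the spirit of \citet{GN97}. Bandwidths that depend on the level of a
nonnegative function were used for density estimation by \citet{PR16}, and the
special role of smoothness $2$ near a zero is known from that paper and from
\citet{RSH17}. As in [RS], the prediction order is fixed and the regularity
exponents are known.

Section~\ref{sec:setting} describes the model and the estimator.
Section~\ref{sec:main} gives the general bounds, and Section~\ref{sec:appl}
specializes them. The appendices contain the lemmas and the longer proofs.

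\section{General setting}\label{sec:setting}

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_q$ for the
$L^q$ norm, $A'$ for a transpose, and $A\preceq B$ if $B-A$ is positive
semidefinite. The order $d\geq1$ and the smoothness $\beta>0$ are fixed. For an
integer $T\geq1$, set
\[
k=\lceil\beta\rceil-1,\qquad\bar\beta=\min(\beta,2),\qquad
\eta=T^{-\min(1,\beta)}.
\]
The ball $\Lambda(\beta,R)$ consists of the functions $g:\R\to\R$ such that
\[
\max_{0\leq j\leq k}\|g^{(j)}\|_\infty+
\sup_{0<|u-y|<1}\frac{|g^{(k)}(u)-g^{(k)}(y)|}{|u-y|^{\beta-k}}\leq R .
\]
Constants implied by $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on $d$, on
the moment orders and on the fixed parameters of the assumptions in force. They
never depend on $T$, on time, or on a lower bound for a variance or a spectral
density.

\subsection{Main definitions}

All our bounds are non-asymptotic. We therefore consider one row of a centred
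array $(X_{n,T})$ and write $X_n=X_{n,T}$, $n\in\Z$. Let
\[
\bX_{n-1}=[X_{n-1}\,\dots\,X_{n-d}]',\qquad
\bY_n=[X_n\,\dots\,X_{n-d}]',\qquad G_n^*=\E[\bY_n\bY_n'] .
\]
Local stationarity is required only up to lag $d$.
\begin{enumerate}
\item[\hM] There are functions $\gamma(\cdot,\ell)\in\Lambda(\beta,R)$,
$0\leq\ell\leq d$, such that the matrix
$G_u=(\gamma(u,|i-j|))_{0\leq i,j\leq d}$ is positive semidefinite for all
$u\in\R$, and
\[
|\E[X_nX_{n-\ell}]-\gamma(n/T,\ell)|\leq R\eta,\qquad n\in\Z,\ 0\leq\ell\leq d .
\]
\end{enumerate}
A \emph{model} is a law of $(X_n)$ together with such functions $\gamma$. Since
$\gamma(\cdot,\ell)$ varies by $O(\eta)$ over a distance $d/T$, we have
\begin{equation}\label{eq:GG}
\|G_n^*-G_{n/T}\|\lesssim\eta .
\end{equation}

\begin{example}\label{ex:RS}
In [RS, Definition~2.3] one has
$\gamma(u,\ell)=\int_{-\pi}^\pi\rme^{\rmi\ell\lambda}f(u,\lambda)\,\mathrm{d}\lambda$
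with $f\geq0$ and $f(\cdot,\lambda)\in\Lambda(\beta,R)$ for all $\lambda$, and
the approximation holds at all lags. This implies \hM\ with radius $2\pi R$. If
$f\geq f_-$, then $G_u\succeq2\pi f_-\Id$.
\end{example}

\begin{example}[Modulated sinusoid]\label{ex:sin}
Let $A_0,A_1,\lambda\in\Lambda(\beta,R_0)$, with $|\sin\lambda(\cdot)|$ bounded
below by a positive constant, and let
\[
X_n=A_1(n/T)\cos(\varphi_n+\Phi)+A_0(n/T)\,\xi_n,\qquad
\varphi_n-\varphi_{n-1}=\lambda(n/T).
\]
Here $\Phi$ is uniform on $[0,2\pi]$ and independent of the standard Gaussian
white noise $(\xi_n)$. Then \hM\ holds with
$\gamma(u,\ell)=\frac12A_1^2(u)\cos(\ell\lambda(u))+A_0^2(u)\mathbf 1_{\{\ell=0\}}$.
At a zero of $A_0$, the matrix $G_u$ has rank at most two, although the variance
need not be small.
\end{example}

\subsection{Statement of the problem}

Fix a time $t$ and let $u=t/T$. For $\bt\in\R^d$ put $\ba(\bt)=(1,-\bt')'$, and
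define
\[
Q_u(\bt)=\ba(\bt)'G_u\,\ba(\bt),\qquad\sigma_u^2=\min_{\bt\in\R^d}Q_u(\bt).
\]
The local prediction error variance $\sigma_u^2$ is our measure of degeneracy.
By Lemma~\ref{lem:toeplitz}, the minimum is attained at some $\bt_u$ in
\[
\Theta_0=\{\bt\in\R^d:\|\bt\|\leq2^d\}.
\]
If $\sigma_u^2>0$, then $\bt_u$ is unique and is the local Yule--Walker vector
estimated in [RS].

Let $X_t^*=(\bt_t^*)'\bX_{t-1}$ be the best linear predictor of $X_t$ of order
$d$. The \emph{excess risk} of a vector $\bt$ is
\[
\cE_t(\bt)=\E[(X_t-\bt'\bX_{t-1})^2]-\E[(X_t-X_t^*)^2]
=\E[(\bt'\bX_{t-1}-X_t^*)^2].
\]
We assess an estimator $\widehat\bt_t$ by three criteria: the estimation error
$\|\widehat\bt_t-\bt_u\|$, the random variable $\cE_t(\widehat\bt_t)$, and
$\E[(\widehat X_t-X_t^*)^2]$, where $\widehat X_t=\widehat\bt_t'\bX_{t-1}$. The
last one accounts for the use of a single path for both fitting and forecasting.

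\subsection{An estimator with shrinking windows}\label{sec:estimator}

Let $\omega_0,\dots,\omega_k$ solve the Vandermonde system
$\sum_{i=0}^k\omega_i2^{i\ell}=\mathbf 1_{\{\ell=0\}}$, $0\leq\ell\leq k$. These
are the weights of [RS], but we apply them to covariance matrices:
\[
S(N)=\frac1N\sum_{n=1}^N\bY_{t-n}\bY_{t-n}',\qquad
\widehat G(M)=\sum_{i=0}^k\omega_i\,S(2^iM).
\]
Set $s_j=2^{-j}$ and $J=\lceil\log_2T\rceil$, so that $s_J\leq\eta$. Given
bandwidths $M_0,\dots,M_J$, define
\[
\widehat Q_j(\bt)=\ba(\bt)'\,\widehat G(M_j)\,\ba(\bt),\qquad
\Theta_{j+1}=\{\bt\in\Theta_j:\widehat Q_j(\bt)\leq s_j\}.
\]
The estimator is
\begin{equation}\label{eq:estimator}
\widehat\bt_t\in\mathop{\arg\min}_{\bt\in\Theta_{\hat\jmath}}
\widehat Q_{\hat\jmath}(\bt),\qquad
\hat\jmath=\max\{j\leq J:\Theta_j\neq\emptyset\}.
\end{equation}
The sets $\Theta_j$ are compact, and ties are broken lexicographically. Only
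observations prior to $t$ are used. The constraints from the early stages limit
the damage when a later, less reliable, stage goes wrong.

\section{Main results in the general framework}\label{sec:main}

\subsection{Additional assumptions and the rate function}

Assumption~(C) of [RS] asks that tapered empirical covariances computed from $M$
consecutive values fluctuate by $O(M^{-1/2})$ in every $L^q$. We use a scale of
conditions, indexed by $\alpha\in(0,1/2]$ and $\kappa\in[0,1]$, in which the
fluctuations may decrease with the variance. Let $q\geq2$ and $L>0$, and agree
that $0^0=1$.
\begin{enumerate}
\item[\hD] For every unit vector $\bb\in\R^{d+1}$ and every finite interval
$I\subset\Z$, writing $Z_n=\bb'\bY_n$ and $v=\max_{n\in I}\E Z_n^2$,
\[
\Bigl\|\frac1{|I|}\sum_{n\in I}(Z_n^2-\E Z_n^2)\Bigr\|_q
\leq L\left(v^\kappa|I|^{-\alpha}+\eta\right).
\]
\end{enumerate}
For the third criterion we also need an equivalence of norms.
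\begin{enumerate}
\item[\hN] $\|\bb'\bY_n\|_{2q}\leq L\|\bb'\bY_n\|_2$ for all $\bb\in\R^{d+1}$
and $n\in\Z$.
\end{enumerate}
With a decay exponent $\tau>0$, $\tau\neq1/2$, we associate the pair
\begin{equation}\label{eq:pair}
(\alpha,\kappa)=(\tau,0)\ \text{ if }\tau<\tfrac12,\qquad
(\alpha,\kappa)=\Bigl(\tfrac12,1-\tfrac1{2\tau}\Bigr)\ \text{ if }\tau>\tfrac12 .
\end{equation}

\begin{proposition}\label{prop:D}
Assume \hM. In each of the following cases, $L$ depends only on the fixed
parameters.
\begin{enumerate}[label=\textup{(\roman*)}]
\item Assumption~\textup{(C)} of \textup{[RS]} implies \hD\ for all $q$, with
$(\alpha,\kappa)=(1/2,0)$.
\item Let $X_n=\sum_ja_{n,j}\xi_j$, where the $\xi_j$ are independent and
centred, with unit variance and $\|\xi_j\|_{2q}\leq K$. Suppose that, for some
positive $\tau\neq1/2$,
\begin{equation}\label{eq:decay}
|\cov(X_n,X_{n'})|\leq K(1+|n-n'|)^{-\tau},\qquad n,n'\in\Z .
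\end{equation}
Then \hN\ holds, and \hD\ holds with the pair~\eqref{eq:pair}.
\item Let $X_n=F_n(\xi_n,\xi_{n-1},\dots)$ with $(\xi_n)$ i.i.d., and let
$X_n^{(j)}$ be obtained by replacing $\xi_{n-j}$ with an independent copy.
Suppose that \hN\ holds and that
$\|X_n-X_n^{(j)}\|_{2q}\leq K(1+j)^{-\tau}$ for all $n$ and $j\geq0$, with
$\tau>1$. Then \hD\ holds with the pair~\eqref{eq:pair}.
\item Example~\ref{ex:sin} satisfies \hN\ and \hD\ for all $q$, with
$(\alpha,\kappa)=(1/2,1)$.
\end{enumerate}
\end{proposition}

See Appendix~\ref{app:D} for the proof. Case (ii) includes all centred Gaussian
sequences that satisfy~\eqref{eq:decay}.

All our rates derive from the function
\begin{equation}\label{eq:psi}
\psi(s)=\eta+\min_{M\in\{1,2,\dots\}}\left\{\Bigl(\frac MT\Bigr)^\beta+
\Bigl(s+\Bigl(\frac MT\Bigr)^{\bar\beta}\Bigr)^\kappa M^{-\alpha}\right\},
\qquad s>0,
\end{equation}
which is the accuracy with which a local variance of size $s$ can be estimated.
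Let $M(s)$ be the smallest minimizer in~\eqref{eq:psi}. Define
\[
\delta(s)=\min\{1,\psi(s)/s\},\quad\delta(0)=1,\qquad
r(\varepsilon)=\sup_{\varepsilon\leq s\leq1}s\,\delta(s)^2,\quad
0\leq\varepsilon\leq1 .
\]
By Lemma~\ref{lem:psi}, $\delta$ and $r$ are non-increasing, and
\begin{equation}\label{eq:exponents}
r(0)\asymp T^{-\min(e_0,e_1)},\qquad
e_0=\max_{y\in\{\bar\beta,\beta\}}\frac{\alpha y}{\alpha+y-\kappa\bar\beta},
\qquad e_1=\frac{2\alpha\beta}{\alpha+\beta}.
\end{equation}

\subsection{Bounds of the estimation and prediction risks}

From now on $\widehat\bt_t$ is the estimator~\eqref{eq:estimator} with
$M_j=M(s_j)$. It depends on $d,T,\beta,\alpha,\kappa$ and on no other parameter.
It uses the last $O(T^{\beta/(\alpha+\beta)})$ observations.

\begin{theorem}\label{thm:upper}
Assume \hM\ and \hD. There is a constant $C$, depending only on
$d,\beta,R,\alpha,\kappa,q,L$, with the following property. Let $T\geq1$,
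$t\in\Z$, $u=t/T$ and $\varepsilon=\min(1,\sigma_u^2)\geq0$. For every $x\geq1$,
with probability at least $1-Cx^{-q}$,
\begin{equation}\label{eq:tail}
\|\widehat\bt_t-\bt_u\|\leq Cx\,\delta(\varepsilon)\qquad\text{and}\qquad
\cE_t(\widehat\bt_t)\leq Cx^2\,r(\varepsilon).
\end{equation}
Consequently, for $0<p<q$,
\begin{equation}\label{eq:moments}
\E\|\widehat\bt_t-\bt_u\|^p\lesssim\delta(\varepsilon)^p,\qquad
\E\bigl[\cE_t(\widehat\bt_t)^{p/2}\bigr]\lesssim r(\varepsilon)^{p/2}.
\end{equation}
If moreover $q>3$ and \hN\ holds, then
$\E[(\widehat X_t-X_t^*)^2]\lesssim r(\varepsilon)$.
\end{theorem}

This is proved in Appendix~\ref{app:upper}. None of the three rates can be
improved. Let $\mathcal P(\varepsilon)$ be the set of models that satisfy \hM,
\hD, \hN\ and $\inf_u\sigma_u^2\geq\varepsilon$.

\begin{theorem}\label{thm:lower}
Fix $d,\beta,\alpha,\kappa,q$, and let $R$ and $L$ be large enough. For all
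$T\geq1$, $t\in\Z$ and $\varepsilon\in[0,1]$,
\begin{gather*}
\inf_{\widetilde\bt}\sup_{\mathcal P(\varepsilon)}
\E\|\widetilde\bt-\bt_{t/T}\|\gtrsim\delta(\varepsilon),\qquad
\inf_{\widetilde\bt}\sup_{\mathcal P(\varepsilon)}
\E\,\cE_t(\widetilde\bt)\gtrsim r(\varepsilon),\\
\inf_{\widetilde X}\sup_{\mathcal P(\varepsilon)}
\E[(\widetilde X-X_t^*)^2]\gtrsim r(\varepsilon),
\end{gather*}
where the infima are over all measurable functions of the path. The bounds
persist if the suprema are restricted to any of the following subclasses, with
sufficiently large fixed constants:
\begin{enumerate}[label=\textup{(\alph*)}]
\item Gaussian models;
\item when $\alpha=1/2$, rows of arrays that satisfy Definition~2.3 and
Assumption~\textup{(C)} of \textup{[RS]}, with $f\geq\varepsilon/(2\pi)$;
\item when $(\alpha,\kappa)$ is given by~\eqref{eq:pair}, Gaussian models that
satisfy~\eqref{eq:decay}, provided that $\tau\neq2/3$ or $\beta\leq2$.
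\end{enumerate}
\end{theorem}

Appendix~\ref{app:lower} contains the proof. We can now give the sharp form of
the main result of [RS].

\begin{corollary}\label{cor:RS}
Consider the hypotheses of \textup{[RS, Corollary~3.6]}, but allow
$f_-\in[0,1/(2\pi)]$ to vanish or to depend on $T$. With
$(\alpha,\kappa)=(1/2,0)$, we have for all $p\geq1$
\begin{align*}
\bigl(\E\|\widehat\bt_t-\bt_{t/T}\|^p\bigr)^{1/p}
&\lesssim\min\bigl\{1,\ f_-^{-1}T^{-\beta/(2\beta+1)}\bigr\},\\
\E\,\cE_t(\widehat\bt_t)
&\lesssim\min\bigl\{T^{-\beta/(2\beta+1)},\ f_-^{-1}T^{-2\beta/(2\beta+1)}\bigr\}.
\end{align*}
If the other constants of the class are large enough, both rates are minimax
jointly in $T$ and $f_-$.
\end{corollary}

\begin{proof}
For $\kappa=0$ and $\alpha=1/2$, the function $\psi$ is constant and of order
$T^{-\beta/(2\beta+1)}$. The right-hand sides are thus of the order of
$\delta(2\pi f_-)$ and $r(2\pi f_-)$. Apply Example~\ref{ex:RS},
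Proposition~\ref{prop:D}(i), Theorem~\ref{thm:upper} and
Theorem~\ref{thm:lower}(b).
\end{proof}

\section{Application to linear and TVAR processes}\label{sec:appl}

No lower bound on a variance or on a spectral density is assumed in this
section. For $\beta,\tau>0$, let
\[
e(\beta,\tau)=\min\Bigl\{\frac{2\beta}{2\beta+1},\,e_0\Bigr\},\qquad
e_0=\begin{cases}
\dfrac{\beta\tau}{\beta+\tau}&\text{if }\beta\leq2\text{ or }\tau\leq\frac12,\\[2ex]
\dfrac{\beta\tau}{(2\beta-3)\tau+2}&\text{if }\beta>2,\ \frac12<\tau\leq\frac23,\\[2ex]
\dfrac{2\tau}{2+\tau}&\text{if }\beta>2,\ \tau>\frac23 .
\end{cases}
\]

\begin{theorem}\label{thm:phase}
In cases \textup{(ii)} and \textup{(iii)} of Proposition~\ref{prop:D}, with
$q>3$,
\[
\E\,\cE_t(\widehat\bt_t)+\E[(\widehat X_t-X_t^*)^2]\lesssim T^{-e(\beta,\tau)} .
\]
Over the Gaussian models that satisfy \hM\ and~\eqref{eq:decay}, with $R$ and
$K$ large enough, the minimax value of either risk is of exact order
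$T^{-e(\beta,\tau)}$, except possibly when $\tau=1/2$, or $\tau=2/3$ and
$\beta>2$. In these two cases it is $T^{-e(\beta,\tau)+o(1)}$. In particular,
the rate $T^{-2\beta/(2\beta+1)}$ is attainable over this class if and only
if~\eqref{eq:free} holds.
\end{theorem}

\begin{proof}
Insert~\eqref{eq:pair} in~\eqref{eq:exponents}. For $\beta>2$, the maximum
defining $e_0$ is attained at $y=\beta$ if $2\kappa\leq\alpha$, that is, if
$\tau\leq2/3$, and at $y=2$ otherwise. For $\tau<1/2$ we have
$e_0=e_1/2<2\beta/(2\beta+1)$. Hence $\min(e_0,e_1)=e(\beta,\tau)$ in all cases,
and Theorems~\ref{thm:upper} and~\ref{thm:lower}(c) give the stated orders. The
Gaussian classes decrease with $\tau$, the constants $R,K$ needed in
Appendix~\ref{app:lower} are locally bounded in $\tau$, and $e(\beta,\cdot)$ is
continuous. This settles the two exceptional cases. Finally,
$e_0\geq2\beta/(2\beta+1)$ is equivalent to~\eqref{eq:free}.
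\end{proof}

Thus, for $\tau>2/3$, the exponent never exceeds $2\tau/(2+\tau)$, however
smooth the covariances are. No such saturation occurs under a spectral lower
bound. At the other end, when $\beta<1/2$, the choice $s=\eta$ in
Appendix~\ref{app:lower} gives the lower bound $T^{-\beta}$ for $1$-dependent
Gaussian processes. Short memory therefore cannot restore the usual rate in that
range.

Consider next the stable solution of the TVAR equation
\begin{equation}\label{eq:tvar}
X_n=\sum_{j=1}^d\theta_j(n/T)X_{n-j}+\sigma(n/T)\,\xi_n .
\end{equation}
Here $(\xi_n)$ is i.i.d., centred, with unit variance. The functions $\theta_j$
and $\sigma\geq0$ belong to $\Lambda(\beta,R_0)$, and
$1-\sum_j\theta_j(u)z^j\neq0$ for all $u$ and $|z|<1/\delta_0$, where
$\delta_0\in(0,1)$. Corollary~4.2 of [RS] requires $\inf\sigma>0$ and moments of
all orders.

\begin{corollary}\label{cor:tvar}
Let $\beta>1/2$ and $\E|\xi_0|^{2q}<\infty$ for some $q>3$. Tune the estimator
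by~\eqref{eq:pair}, for any $\tau$ that satisfies~\eqref{eq:free}. Then, for
$T\geq T_0(d,\beta,R_0,\delta_0)$ and uniformly over the
processes~\eqref{eq:tvar}, including those for which $\sigma$ vanishes,
\[
\sup_{t\in\Z}\left\{\E[(X_t-\widehat X_t)^2]-\sigma^2(t/T)\right\}
\lesssim T^{-2\beta/(2\beta+1)} .
\]
In Example~\ref{ex:sin}, with $\beta\geq1/2$ and $(\alpha,\kappa)=(1/2,1)$, the
same bound holds for $\E[(\widehat X_t-X_t^*)^2]$.
\end{corollary}

\begin{proof}
By \citet[Proposition~1]{GRS15}, for $T\geq T_0$ the process is a causal linear
filter of $(\xi_n)$ whose coefficients decay geometrically, uniformly over the
class. By [RS, Theorem~4.1(i)] it is weakly locally stationary with smoothness
$\beta$. Neither result uses a lower bound on $\sigma$. Hence \hM\
and~\eqref{eq:decay} hold, and Theorem~\ref{thm:phase} applies. Since $\xi_t$ is
independent of the past, the quantity in braces equals
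$\E[(\widehat X_t-X_t^*)^2]$. For Example~\ref{ex:sin}, use
Proposition~\ref{prop:D}(iv) and Theorem~\ref{thm:upper}, and note that
$e_0\geq\bar\beta\geq e_1$ in~\eqref{eq:exponents}.
\end{proof}

\begin{remark}\label{rem:fixed}
The estimator of [RS], with its bandwidth $M\asymp T^{2\beta/(2\beta+1)}$, does
not achieve Theorem~\ref{thm:phase}. Let $(\xi_n)$ and $(\zeta_n)$ be
independent standard Gaussian white noises, let $\phi$ be the bump function of
Appendix~\ref{app:lower}, and put
\[
X_n=(cM/T)^{\beta/2}\bigl\{\xi_n+\phi(n/(cM))(\zeta_n+\zeta_{n-1})\bigr\}.
\]
This $1$-dependent process satisfies \hM. Yule--Walker estimates are scale
invariant, so at $t=0$ each of those combined in [RS] converges in probability
to a vector of norm $O(c)$. On the other hand, $\bt_0^*$ is eventually a fixed
nonzero vector that does not depend on $c$. For a small fixed $c$, the excess
risk is therefore at least of order $T^{-\beta/(2\beta+1)}$.
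\end{remark}

\appendix

\section{Useful lemmas}

The first lemma rests on the classical reflection of roots in the unit circle.
For positive definite matrices, its first assertion is contained in
[RS, Lemma~A.4].

\begin{lemma}\label{lem:toeplitz}
The minimum of $Q_u$ is attained in $\Theta_0$, and
$G_u\succeq4^{-d}\sigma_u^2\,\Id$.
\end{lemma}

\begin{proof}
For $\bb\neq0$ write $b(z)=\sum_{j=0}^db_jz^j=c\prod_i(z-z_i)$. Let
$w_i=\bar z_i$ if $|z_i|\leq1$, and $w_i=1/z_i$ otherwise. The polynomial
$a(z)=\prod_i(1-w_iz)$ is real, and its coefficient vector $\ba$ satisfies
$a_0=1$ and $\|\ba\|\leq2^d$. On the unit circle, $|b|=\mu|a|$ with
$\mu=|c|\prod_i\max(1,|z_i|)\geq|b_0|$. A symmetric Toeplitz form depends on
$\bb$ only through the Fourier coefficients of $|b|^2$. Hence
$\bb'G_u\bb=\mu^2\ba'G_u\ba$ and $\|\bb\|=\mu\|\ba\|$. If $b_0=1$, then
$\ba'G_u\ba\leq\bb'G_u\bb$, which proves the first assertion. In general,
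$\bb'G_u\bb\geq\mu^2\sigma_u^2\geq4^{-d}\|\bb\|^2\sigma_u^2$.
\end{proof}

\begin{lemma}\label{lem:perturb}
Suppose that $\sigma_u^2>0$. Let $\widetilde G$ be symmetric, with
$|\bb'(\widetilde G-G_u)\bb|\leq\chi\,\bb'G_u\bb$ for all $\bb$, where
$\chi\leq1/2$. If
$\ba(\bt)'\widetilde G\ba(\bt)\leq\ba(\bt_u)'\widetilde G\ba(\bt_u)$, then
$\bw=\ba(\bt)-\ba(\bt_u)$ satisfies
\[
\bw'G_u\bw\leq16\chi^2\sigma_u^2,\qquad\|\bw\|\leq2^{d+2}\chi .
\]
\end{lemma}

\begin{proof}
The normal equations give $\ba(\bt_u)'G_u\bw=0$. Since
$\|G_u^{-1/2}(\widetilde G-G_u)G_u^{-1/2}\|\leq\chi$,
\[
0\geq\bw'\widetilde G\bw+2\ba(\bt_u)'(\widetilde G-G_u)\bw
\geq\tfrac12\bw'G_u\bw-2\chi\sigma_u(\bw'G_u\bw)^{1/2}.
\]
This is the first bound. The second follows from Lemma~\ref{lem:toeplitz}.
\end{proof}

In the sequel, $\varrho(s)=\psi(s)/s$.

\begin{lemma}\label{lem:psi}
\begin{enumerate}[label=\textup{(\roman*)}]
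\item For $s>0$ and $K\geq1$,
\[
K^{-1}\varrho(s)\leq\varrho(Ks)\leq
\min\{1,2^\beta K^{-\alpha/(\alpha+\beta)}\}\,\varrho(s).
\]
\item $\psi(1)^2\asymp T^{-e_1}$, and $M(s)\lesssim T^{\beta/(\alpha+\beta)}$ for
$s\leq1$.
\item The equivalence~\eqref{eq:exponents} holds.
\end{enumerate}
\end{lemma}

\begin{proof}
Rounding a real $M\geq1$ up to an integer multiplies the expression in braces
in~\eqref{eq:psi} by at most $2^\beta$. We may thus use real bandwidths in upper
bounds.

(i) For fixed $M$, this expression is non-decreasing in $s$, and its ratio to
$s$ is non-increasing. So $\psi$ is non-decreasing and $\varrho$ is
non-increasing. Now replace $(s,M)$ by $(Ks,K^{1/(\alpha+\beta)}M)$. The first
term is multiplied by $K^{\beta/(\alpha+\beta)}$, and the second by at most
$K^{1-\alpha/(\alpha+\beta)}$, which is the same number. Hence
$\psi(Ks)\leq2^\beta K^{\beta/(\alpha+\beta)}\psi(s)$.

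(ii) Balance $(M/T)^\beta$ and $M^{-\alpha}$, and note that
$\eta\leq T^{-e_1/2}$. The bound on $M(s)$ follows from
$(M(s)/T)^\beta\leq\psi(1)$.

(iii) Let $y\in\{\bar\beta,\beta\}$, $s\leq1$ and $h=s^{1/y}$. Then
$h^\beta\leq s\leq h^{\bar\beta}$, and
\begin{equation}\label{eq:balance}
N_s(h):=\max(s,h^{\bar\beta})^\kappa(Th)^{-\alpha}
=s\cdot s^{-(\alpha+y-\kappa\bar\beta)/y}\,T^{-\alpha}.
\end{equation}
For the upper bound, let $s_*=T^{-\min(e_0,e_1)}$ and let $y$ attain the maximum
defining $e_0$. Since $e_0\leq y\leq\beta$ and $e_1\leq1$, we have
$\eta\leq s_*$ and $Ts_*^{1/y}\geq1$. With the bandwidth $Ts_*^{1/y}$,
\eqref{eq:balance} gives $\psi(s_*)\lesssim s_*$. If $s=s_*^w$ with
$0\leq w\leq1$, the bandwidth $M(s_*)^wM(1)^{1-w}$ and H\"older's inequality
give $\psi(s)\leq2^\beta\psi(s_*)^w\psi(1)^{1-w}$. Therefore
$\psi(s)^2/s\lesssim s_*^wT^{-e_1(1-w)}\leq s_*$. For $s\leq s_*$ we simply have
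$s\delta(s)^2\leq s_*$. Thus $r(0)\lesssim s_*$.

For the lower bound, $r(0)\geq\delta(1)^2\gtrsim T^{-e_1}$. Next take
$s=T^{-e_0}$. If $h=M/T\geq s^{1/\beta}$, then $h^\beta\geq s$. The function
$N_s$ decreases on $(0,s^{1/\bar\beta}]$ and is monotone on
$[s^{1/\bar\beta},s^{1/\beta}]$. By~\eqref{eq:balance}, it is at least $s$ at
both ends of the latter interval, hence on all of $(0,s^{1/\beta}]$. So
$\psi(s)\geq s$, and $r(0)\geq s=T^{-e_0}$.
\end{proof}

\section{Risk bounds in the general setting}

\subsection{Relative error of the covariance estimate}

For $0<s\leq1$, let
\[
\Upsilon(s)=\sup_{\bb\neq0}
\frac{|\bb'(\widehat G(M(s))-G_u)\bb|}{\bb'(G_u+s\,\Id)\bb}.
\]

\begin{lemma}\label{lem:relative}
Assume \hM\ and \hD. If $\varrho(s)\leq1$, then
$\|\Upsilon(s)\|_q\lesssim\varrho(s)$.
\end{lemma}

\begin{proof}
Put $M=M(s)$ and $h=M/T$. From $\psi(s)\leq s\leq1$ we get $h\leq1$ and
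$\eta\leq s$. Fix a unit vector $\bb$. The function $g(y)=\bb'G_y\bb$ is
nonnegative and belongs to $\Lambda(\beta,(d+1)R)$. Let $N=2^iM$ with
$0\leq i\leq k$. For $1\leq\ell\leq k$ we have
$N^{-1}\sum_{n=1}^N(n/T)^\ell=(N/T)^\ell/(\ell+1)+O(1/T)$. By~\eqref{eq:GG} and
Taylor's formula,
\[
\E[\bb'S(N)\bb]=\sum_{\ell=0}^k\frac{g^{(\ell)}(u)}{(\ell+1)!}(-2^ih)^\ell
+O(h^\beta+\eta).
\]
The weights $\omega_i$ cancel the terms with $\ell\geq1$, so that
\[
|\E[\bb'\widehat G(M)\bb]-g(u)|\lesssim h^\beta+\eta .
\]

Nonnegativity and a bound on the second difference of $g$ give
\[
g(u-y)\leq g(u-y)+g(u+y)\leq2g(u)+O(|y|^{\bar\beta}).
\]
On $I=\{t-N,\dots,t-1\}$, the quantity $v$ of \hD\ therefore satisfies
\[
v\lesssim g(u)+h^{\bar\beta}+\eta\leq(1+g(u)/s)(s+h^{\bar\beta}).
\]
Apply \hD\ to each $S(2^iM)$ and add the bias. As $\kappa\leq1$, we obtain
\[
\|\bb'(\widehat G(M)-G_u)\bb\|_q\lesssim(1+g(u)/s)\,\psi(s)
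=\varrho(s)\,\bb'(G_u+s\,\Id)\bb .
\]
The inequality between the extreme terms is homogeneous in $\bb$, so it holds
for every deterministic $\bb$. By polarization, each entry of
$(G_u+s\,\Id)^{-1/2}(\widehat G(M)-G_u)(G_u+s\,\Id)^{-1/2}$ has $L^q$ norm
$O(\varrho(s))$. The spectral norm of this matrix is $\Upsilon(s)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

Fix $x\geq1$. For $s\leq1$ with $\varrho(s)\leq1$, consider the event
\[
\Omega_s=\{\Upsilon(s_j)\leq x\varrho(s)\text{ for all }j\geq0
\text{ such that }s_j\geq s\}.
\]
Markov's inequality, Lemma~\ref{lem:relative} and the geometric decay in
Lemma~\ref{lem:psi}(i) give
\begin{equation}\label{eq:union}
\PP(\Omega_s^c)\lesssim x^{-q}\sum_{j:\,s_j\geq s}
\bigl(\varrho(s_j)/\varrho(s)\bigr)^q\lesssim x^{-q}.
\end{equation}
Let $c_0\leq1/(4(1+4^d))$ be a small constant, and call $j$ \emph{good} if
$\Upsilon(s_j)\leq c_0$. For a good $j$ and $\bt\in\Theta_0$, we have
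$|\widehat Q_j(\bt)-Q_u(\bt)|\leq(Q_u(\bt)+s_j)/4$. Hence
\begin{equation}\label{eq:good}
Q_u(\bt)\leq s_j/2\ \Longrightarrow\ \widehat Q_j(\bt)\leq s_j
\ \Longrightarrow\ Q_u(\bt)\leq2s_j .
\end{equation}

\emph{Case 1: $\varepsilon>0$ and $x\varrho(\varepsilon/4)\leq c_0$.}
We work on $\Omega_{\varepsilon/4}$, where every $j$ with $s_j\geq\varepsilon/4$
is good. These indices are smaller than $J$, because
$\varepsilon/4>\eta\geq s_J$. One of them satisfies $s_j<\varepsilon/2$, and for
it~\eqref{eq:good} gives $\widehat Q_j(\bt_u)>s_j$. Let $m$ be the first index
such that $\widehat Q_m(\bt_u)>s_m$. Then $s_m\geq\varepsilon/4$, so $m$ is good,
and~\eqref{eq:good} gives $s_m<2\sigma_u^2$.

We have $\bt_u\in\Theta_m$, hence $\hat\jmath\geq m$. Moreover
\begin{equation}\label{eq:basic}
\widehat Q_m(\widehat\bt_t)\leq\widehat Q_m(\bt_u).
\end{equation}
Indeed, if $\hat\jmath=m$ this follows from~\eqref{eq:estimator}. If
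$\hat\jmath>m$, then $\widehat\bt_t\in\Theta_{m+1}$, so that
$\widehat Q_m(\widehat\bt_t)\leq s_m<\widehat Q_m(\bt_u)$.

By Lemma~\ref{lem:toeplitz}, $G_u+s_m\Id\preceq(1+2\cdot4^d)G_u$. In view
of~\eqref{eq:basic}, Lemma~\ref{lem:perturb} applies to
$\widetilde G=\widehat G(M_m)$ and $\bt=\widehat\bt_t$, with
$\chi=(1+2\cdot4^d)x\varrho(\varepsilon/4)\leq1/2$. Here
$\varrho(\varepsilon/4)\leq4\varrho(\varepsilon)=4\delta(\varepsilon)$, and
$\sigma_u^2\leq\max(1,R)\varepsilon$. With $\bw=\ba(\widehat\bt_t)-\ba(\bt_u)$,
we get
\[
\|\widehat\bt_t-\bt_u\|\lesssim x\delta(\varepsilon),\qquad
\bw'G_u\bw\lesssim x^2\varepsilon\delta(\varepsilon)^2 .
\]
By~\eqref{eq:GG} and Lemma~\ref{lem:toeplitz}, Lemma~\ref{lem:perturb} also
applies to $\widetilde G=G_t^*$ and $\bt=\bt_t^*$, with
$\chi\lesssim\eta/\varepsilon\leq\delta(\varepsilon)\leq c_0$. We fix $c_0$
small enough to make this $\chi$ at most $1/2$. Then $G_t^*\preceq\frac32G_u$,
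and $\bw_*=\ba(\bt_t^*)-\ba(\bt_u)$ satisfies
$\bw_*'G_u\bw_*\lesssim\varepsilon\delta(\varepsilon)^2$. Therefore
\[
\cE_t(\widehat\bt_t)=(\bw-\bw_*)'G_t^*(\bw-\bw_*)
\lesssim x^2\varepsilon\delta(\varepsilon)^2\leq x^2r(\varepsilon).
\]

\emph{Case 2: $\varepsilon=0$ or $x\varrho(\varepsilon/4)>c_0$.}
Now $x\delta(\varepsilon)\geq c_0/4$, and the first bound in~\eqref{eq:tail}
holds because $\Theta_0$ is bounded. Let $m$ be the first index such that
$s_m<2\varepsilon$ or $x\varrho(s_m)>c_0$. It is deterministic, and $m\leq J$
because $\varrho(s_J)\geq1$. Put $s=\max(s_m,\varepsilon)\in[\varepsilon,1]$. If
$s_m<2\varepsilon$, then
$\varrho(s)\geq\varrho(2\varepsilon)\geq\varrho(\varepsilon/4)/8$. Otherwise
$s=s_m$ and $x\varrho(s)>c_0$. Either way $x\delta(s)\geq c_0/8$, whence
\[
s_m\leq s\lesssim x^2s\delta(s)^2\leq x^2r(\varepsilon).
\]
It remains to prove that $\cE_t(\widehat\bt_t)\lesssim s_m$. This is clear if
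$m=0$. If $m\geq1$, then $\varepsilon=\sigma_u^2\leq s_{m-1}/2$ and
$x\varrho(s_{m-1})\leq c_0$. In particular $\eta\leq s_{m-1}$. On
$\Omega_{s_{m-1}}$ all $j<m$ are good, so $\bt_u\in\Theta_m$
by~\eqref{eq:good}. Thus $\hat\jmath\geq m$ and $\widehat\bt_t\in\Theta_m$.
By~\eqref{eq:good} again, $Q_u(\widehat\bt_t)\leq2s_{m-1}$. Finally,
\[
\cE_t(\widehat\bt_t)\leq\ba(\widehat\bt_t)'G_t^*\ba(\widehat\bt_t)
\leq2s_{m-1}+O(\eta)\lesssim s_m .
\]

Together with~\eqref{eq:union}, the two cases prove~\eqref{eq:tail}.
Integration in $x$ gives~\eqref{eq:moments}. For the last assertion, let $(V_i)$
be an orthonormal basis of the span of $X_{t-1},\dots,X_{t-d}$ in $L^2$. By the
Cauchy--Schwarz inequality, almost surely
\[
(\widehat X_t-X_t^*)^2\leq\cE_t(\widehat\bt_t)\sum_iV_i^2 .
\]
By \hN, $\|\sum_iV_i^2\|_q\leq dL^2$. We conclude by H\"older's inequality
and~\eqref{eq:moments} with $p=2q/(q-1)$, which is smaller than $q$ when $q>3$.
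\qed

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

We may take $t=0$. Since $\delta=1$ on $[0,\eta]$, it suffices to construct, for
each $s\in[\eta,1]$, two admissible models with $G_u\succeq s\,\Id$ that force
the lower bounds $\delta(s)$, $s\delta(s)^2$ and $s\delta(s)^2$. Note that
$s\geq1/T$.

\medskip
\emph{Step 1: two models.} Let $\phi:\R\to[0,1]$ be smooth, supported in
$[-1,1]$ and equal to $1$ on $[-1/2,1/2]$. For $i=0,1$, set
\[
\Delta=\frac{s\delta(s)}3,\quad h=\frac{\Delta^{1/\beta}}3,\quad H=Th,\quad
g_i(y)=s+\frac{y^2}{1+y^2}+i\Delta\phi(y/h).
\]
Both functions $g_i$ lie in a fixed H\"older ball of order $\beta$. There are
two cases.
\begin{itemize}
\item \emph{Narrow case:} $\Delta\leq(6d)^\beta\eta$. Let $W=\{-d,\dots,0\}$ and
$\phi_n=\mathbf 1_W(n)$.
\item \emph{Wide case:} $\Delta>(6d)^\beta\eta$, so that $H\geq2d$. Let
$W=\{n\in\Z:|n|\leq H\}$ and $\phi_n=\phi(n/H)$.
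\end{itemize}
In both cases $\phi_n=1$ for $-d\leq n\leq0$, and
$\Delta|\phi_n-\phi(n/H)|\lesssim\eta$ for all $n$.

Partition $W$ into intervals $B$, called blocks, and choose numbers
$0<c_B\leq\min_{n\in B}g_0(n/T)$. These choices are made in Steps 3 and 5. Let
$[n]$ be the residue of $n$ modulo $d+1$, and let all the variables $\xi_n$,
$\zeta_n$, $\xi_{B,j}$ be independent and standard Gaussian. Under hypothesis
$i$, define
\[
U_n=\sqrt{(c_B+i\Delta)\phi_n}\;\xi_{B,[n]}
+\sqrt{g_0(n/T)-c_B\phi_n}\;\xi_n\qquad(n\in B),
\]
let $U_n=\sqrt{g_0(n/T)}\,\xi_n$ for $n\notin W$, and put
\[
X_n=U_n+\sqrt s\,(\zeta_n+\zeta_{n-1}).
\]
Then $\E U_n^2=g_0(n/T)+i\Delta\phi_n$. For $n\neq n'$, the covariance of $U_n$
and $U_{n'}$ vanishes unless $[n]=[n']$ and both indices lie in one block $B$.
In that event it belongs to $[0,c_B+\Delta]$. In particular it vanishes at lags
$1,\dots,d$. Hence \hM\ holds with
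\[
G_u=g_i(u)\,\Id+sF\succeq s\,\Id,
\]
where $F$ is tridiagonal, with $2$ on the diagonal and $1$ next to it.
Condition \hN\ holds because the process is Gaussian.

\medskip
\emph{Step 2: the two-point argument.} Suppose that
\begin{equation}\label{eq:KL}
\sum_B(\Delta/c_B)^2\lesssim1 .
\end{equation}
Under both hypotheses, the path is the same function of $(\xi_n)$, $(\zeta_n)$
and the variables $\sqrt{c_B+i\Delta}\,\xi_{B,j}$. The Kullback divergence of
$\mathcal N(0,1+y)$ from $\mathcal N(0,1)$ is at most $y^2/4$ for $y\geq0$. So
the laws $\PP_i$ of the path satisfy $\mathrm{KL}(\PP_1,\PP_0)\lesssim1$. The
measure $\PP_0\wedge\PP_1$ has mass at least
$\frac12\exp(-\mathrm{KL}(\PP_1,\PP_0))$ \citep[Lemma~2.6]{T09}, hence at least
a constant $c_1>0$.

For the local vector $\bt_0$, and likewise for $\bt_0^*$, the normal equations
have the form $(\Gamma+i\Delta\,\Id)\bt^{(i)}=s\mathbf e_1$. Here $\mathbf e_1$
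is the first basis vector, and $\Gamma$ does not depend on $i$ and has all its
eigenvalues of order $s$, because $(d/T)^2\leq d^2s$. In both cases,
\[
\|\bt^{(0)}-\bt^{(1)}\|
=\Delta s\,\|(\Gamma+\Delta\,\Id)^{-1}\Gamma^{-1}\mathbf e_1\|
\gtrsim\Delta/s=\delta(s)/3 .
\]
For any vector $\bt$, the two estimation errors therefore add up to at least a
multiple of $\delta(s)$. Since $G_0^*\succeq s\,\Id$, the two excess risks add up
to at least a multiple of $s\delta(s)^2$. Integrating against
$\PP_0\wedge\PP_1$ gives the first two lower bounds.

Let $V$ be the difference of the two best linear predictors. For any
$\widetilde X$, the two squared errors add up to at least $V^2/2$. Under
$\PP_0$, the variable $V$ is centred Gaussian with variance
$\gtrsim s\delta(s)^2$. Hence $\PP_0(V^2\leq c_2s\delta(s)^2)\leq c_1/2$ for a
small constant $c_2$. The complementary event has $(\PP_0\wedge\PP_1)$-measure
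at least $c_1/2$, which gives the third lower bound.

\medskip
\emph{Step 3: class \textup{(a)}.} Take the single block $B=W$ and $c_W=\Delta$,
so that~\eqref{eq:KL} holds. We check \hD\ by means of
inequality~\eqref{eq:whittle} below. In the narrow case the $U_n$ are
independent. The left-hand side of \hD\ is then $O(v|I|^{-1/2})$, which suffices
because $v\lesssim1$.

In the wide case, let $1\leq m\leq3H$ be an integer. Then
$(m/T)^\beta\leq\Delta$, $\eta\leq\Delta$ and $\psi(s)\geq3\Delta$. Also
$(m/T)^{\bar\beta}\leq s+(m/T)^2$. Taking $M=m$ in~\eqref{eq:psi}, we find
\begin{equation}\label{eq:key}
\Delta\leq2\bigl(s+(m/T)^2\bigr)^\kappa m^{-\alpha},\qquad1\leq m\leq3H .
\end{equation}
Given $I$ and $\bb$, let $m=\min(|I|,\lfloor3H\rfloor)\leq T$. The interval $I$
contains an $n$ with $|n|\geq(m-1)/2$, and
$\E Z_n^2\geq\min_{0\leq j\leq d}g_0((n-j)/T)$. If $m\geq4d+2$, then
$|n-j|\geq m/4$ for these $j$. Otherwise $(m/T)^2\lesssim s$. In both cases
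$v\gtrsim s+(m/T)^2$, and so $\Delta\lesssim v^\kappa m^{-\alpha}$.

If $|n-n'|>d+1$, then $|\cov(Z_n,Z_{n'})|\lesssim\Delta$, and this covariance
vanishes unless both indices lie in $W+\{0,\dots,d\}$. That set has at most $3H$
elements. Thus
\[
\sum_{n,n'\in I}\cov(Z_n,Z_{n'})^2\lesssim|I|v^2+m^2\Delta^2 .
\]
By~\eqref{eq:whittle}, the left-hand side of \hD\ is at most a constant times
\[
v|I|^{-1/2}+v^\kappa m^{1-\alpha}|I|^{-1}\lesssim v^\kappa|I|^{-\alpha}.
\]
This proves (a), and hence the bounds over $\mathcal P(\varepsilon)$.

\medskip
\emph{Step 4: class \textup{(b)}.} In the models of Step~3, multiply the $U_n$
by independent symmetric signs. They become uncorrelated at all nonzero lags. So
Definition~2.3 of [RS] holds with
\[
f(u,\lambda)=\frac{g_i(u)+s|1+\rme^{\rmi\lambda}|^2}{2\pi}\geq\frac s{2\pi}.
\]
For the other rows $T'\neq T$ of the array, use independent Gaussian $U_n$ with
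variances $g_i(n/T')$. Given the signs, the process is Gaussian, with the same
matrices $G_n^*$ and the same bounds on absolute covariances as before. Steps 2
and 3 therefore remain valid.

To check (C), note that an unnormalized tapered covariance is a quadratic form
in $M$ consecutive values. Its symmetric matrix $A$ has spectral norm at most
the squared supremum of the taper. Let $\Sigma$ be the conditional covariance
matrix of these values. By~\eqref{eq:key} with $\alpha=1/2$, its
Hilbert--Schmidt norm satisfies $\|\Sigma\|_{\mathrm{HS}}^2\lesssim M$. By
Whittle's inequality~\eqref{eq:W}, the conditional fluctuation of the form is
$O(\|A\|\,\|\Sigma\|_{\mathrm{HS}})=O(M^{1/2})$ in every $L^q$. Its conditional
mean is a constant plus a quadratic form in the signs, whose matrix has
Hilbert--Schmidt norm $O(M^{1/2})$. So the conditional mean obeys the same
bound. Normalization gives (C).

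\medskip
\emph{Step 5: class \textup{(c)}.} By Proposition~\ref{prop:D}(ii), we only have
to secure~\eqref{eq:decay} and~\eqref{eq:KL}. In the narrow case the models of
Step~3 are $1$-dependent, and there is nothing to prove. Consider the wide case.
If $\tau<1/2$, keep these models. Then~\eqref{eq:key} gives
$\Delta\leq2|W|^{-\tau}$, which implies~\eqref{eq:decay}.

Let $\tau>1/2$, so that $\alpha=1/2$ and $2\kappa=2-1/\tau$. Let $j_1$ be the
least $j\geq0$ such that $2^jT\sqrt s\geq H$. Split $W$ into
\[
W_0=\{n\in W:|n|\leq T\sqrt s\},\qquad
W_j=\{n\in W:2^{j-1}T\sqrt s<|n|\leq2^jT\sqrt s\},
\]
where $1\leq j\leq j_1$. Put $v_j=4^js/8$. Then $g_0(n/T)\geq v_j$ on $W_j$, and
$\Delta\leq3v_j$. Cut $W_j$ into at most $2+|W_j|v_j^{1/\tau}$ blocks, each with
at most $\lceil v_j^{-1/\tau}\rceil$ elements, and set $c_B=v_j$ on them. For
$n\neq n'$ in such a block,
\[
|\cov(U_n,U_{n'})|\leq4v_j\leq4|n-n'|^{-\tau}.
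\]
This proves~\eqref{eq:decay}.

Let $m_j=\lfloor\min(H,2^jT\sqrt s)\rfloor\geq1$. Since $|W_j|\leq3m_j$,
\[
\sum_B(\Delta/c_B)^2\lesssim1+\sum_{j=0}^{j_1}\Delta^2m_jv_j^{-2\kappa}.
\]
By~\eqref{eq:key} with $m=m_j$, each term of the last sum is $O(1)$. This
settles the case $j_1=0$, which always occurs when $\beta\leq2$, since then
$h\leq\sqrt s$. If $j_1\geq1$, then $m_j\asymp2^jT\sqrt s$ for all $j\leq j_1$.
Up to bounded factors, the terms then form a geometric sequence of ratio
$2^{1-4\kappa}$. This ratio differs from $1$ because $\tau\neq2/3$. The sum is
thus of the order of its largest term, and~\eqref{eq:KL} follows. \qed

\section{Proof of Proposition~\ref{prop:D}}\label{app:D}

(i) For the constant taper, (C) states that a centred sum of $M-\ell$
consecutive products $X_nX_{n-\ell}$ is $O(M^{1/2})$ in $L^q$, for every even
$M$. The case $\ell=0$, $M=2$ gives $\sup_n\|X_n\|_{2q}\lesssim1$, so the parity
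restriction is removed by treating one term separately. Expanding $Z_n^2$ into
such products gives \hD.

(ii) We use the inequalities of \citet{W60}. For independent centred $\xi_j$
with $\|\xi_j\|_{2q}\leq K$, $q\geq2$, and for a symmetric matrix $A$,
\begin{equation}\label{eq:W}
\begin{gathered}
\Bigl\|\sum_jc_j\xi_j\Bigr\|_{2q}\leq C_qK\Bigl(\sum_jc_j^2\Bigr)^{1/2},\\
\Bigl\|\sum_{i,j}A_{ij}(\xi_i\xi_j-\E[\xi_i\xi_j])\Bigr\|_q
\leq C_qK^2\|A\|_{\mathrm{HS}} .
\end{gathered}
\end{equation}
They extend to infinite sums by passage to the limit. The first one is \hN. Let
$\mathbf z_n$ be the coefficient sequence of $Z_n$, and take
$A=\sum_{n\in I}\mathbf z_n\mathbf z_n'$ in the second. This gives
\begin{equation}\label{eq:whittle}
\Bigl\|\sum_{n\in I}(Z_n^2-\E Z_n^2)\Bigr\|_q^2
\lesssim\sum_{n,n'\in I}\cov(Z_n,Z_{n'})^2 .
\end{equation}
Under~\eqref{eq:decay}, we have
$|\cov(Z_n,Z_{n'})|\lesssim\min\{v,(1+|n-n'|)^{-\tau}\}$ on $I\times I$. The
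right-hand side of~\eqref{eq:whittle} is then at most a constant times
\[
|I|\int_0^{|I|}\min(v,y^{-\tau})^2\,\mathrm{d}y .
\]
This is $O(|I|v^{2-1/\tau})$ if $\tau>1/2$, and $O(|I|^{2-2\tau})$ if
$\tau<1/2$, as required.

(iii) We follow the projection method of \citet{W05}. Let
$\mathcal F_n=\sigma(\xi_m,m\leq n)$ and
$P_n=\E[\,\cdot\,|\mathcal F_n]-\E[\,\cdot\,|\mathcal F_{n-1}]$. Let $Z_n^{(j)}$
be $Z_n$ with $\xi_{n-j}$ replaced by an independent copy. For $n\in I$, \hN\
gives $\|Z_n^{(j)}\|_{2q}=\|Z_n\|_{2q}\lesssim\sqrt v$. By the inequalities of
Jensen and H\"older,
\[
\|P_{n-j}Z_n^2\|_q\leq\|Z_n^2-(Z_n^{(j)})^2\|_q
\lesssim\sqrt v\,\min\{\sqrt v,(1+j)^{-\tau}\}.
\]
Now $Z_n^2-\E Z_n^2=\sum_{j\geq0}P_{n-j}Z_n^2$, and for fixed $j$ the summands
are martingale differences in $n$. Burkholder's inequality yields
\[
\Bigl\|\sum_{n\in I}(Z_n^2-\E Z_n^2)\Bigr\|_q
\lesssim\sqrt{|I|v}\int_0^\infty\min(\sqrt v,y^{-\tau})\,\mathrm{d}y
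\lesssim|I|^{1/2}v^{1-1/(2\tau)} .
\]

(iv) Write $Z_n=S_n+N_n$, where $N_n$ is the filtered noise and
\[
S_n=\operatorname{Re}\bigl(c_n\rme^{\rmi(\varphi_n+\Phi)}\bigr),\qquad
c_n=\sum_{j=0}^db_jA_1\Bigl(\frac{n-j}T\Bigr)\rme^{\rmi(\varphi_{n-j}-\varphi_n)} .
\]
Then $\E Z_n^2=|c_n|^2/2+\E N_n^2$, which gives \hN. Moreover,
\[
Z_n^2-\E Z_n^2=\tfrac12\operatorname{Re}\bigl(c_n^2\rme^{2\rmi(\varphi_n+\Phi)}\bigr)
+\bigl(2S_nN_n+N_n^2-\E N_n^2\bigr).
\]
Given $\Phi$, the last bracket is a centred $d$-dependent sequence with $L^q$
norms $O(v)$ on $I$. Its sum over $I$ is $O(v|I|^{1/2})$ in $L^q$. For the first
term, put $w_n=c_n^2/(1-\rme^{-2\rmi\lambda(n/T)})$. We have $|w_n|\lesssim v$
on $I$ and $|w_{n+1}-w_n|\lesssim\eta$. Summation by parts gives
\[
\Bigl|\sum_{n\in I}c_n^2\rme^{2\rmi\varphi_n}\Bigr|
=\Bigl|\sum_{n\in I}w_n\bigl(\rme^{2\rmi\varphi_n}-\rme^{2\rmi\varphi_{n-1}}\bigr)\Bigr|
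\lesssim v+|I|\eta .
\]
Hence \hD\ holds with $(\alpha,\kappa)=(1/2,1)$. \qed

\end{document}
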